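# Single-Threshold Patching in Finite Clustered Malware Epidemics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mean-field model of a clustered malware epidemic, a cluster with a concave patching cost should patch at full rate until a threshold time and then stop. We carry this structure over to the underlying stochastic network, where each cluster has at least $N$ nodes and the controller observes the state. We assume smooth damage costs, an infection that can reach every cluster, and dispatchers with a useful target in every cluster. A concave-cost cluster is called regular if its patches act on the infection from time zero, as happens when all clusters are initially infected, or if every mean-field optimum uses it. For both replicative and non-replicative patching, restricting the regular clusters to single thresholds chosen online raises the optimal normalized cost by $O((\log N/N)^{2/3})$. The exponent $2/3$ is best possible under these assumptions, whereas thresholds fixed in advance can lose order $N^{-1/2}$. If all patching costs are concave, then for almost every vector of patching prices, fixed thresholds lose only $O(1/N)$.

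## I. Introduction

Security patches stop a worm, but distributing them uses the bandwidth and energy of the network being protected. An operator must therefore decide when each part of the network should transmit. The simplest rule is to transmit at full rate and then stop for good. Such rules were shown to be optimal for homogeneous networks in [1]. Eshghi, Khouzani, Sarkar and Venkatesh [2, Theorems 2 and 3] treated networks with any number of node types. They proved that, if a piecewise continuous optimal control exists, each type with a concave patching cost follows a single-threshold rule, and each type with a strictly convex cost lowers its rate continuously. Later work on multi-group vaccination established the benefit of maximal effort [3] and a one-switch-per-week structure under weekly supply limits [4].

These theorems concern differential equations. An actual network is finite and random, and its operator can react to what happens. This creates a reason to pause that the deterministic model lacks, since waiting reveals how the outbreak is developing. The question is how much is lost by forbidding pauses and restarts.

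The available answers pass through the mean-field limit. Gast, Gaujal and Le Boudec [5] proved that mean-field optimal controls are asymptotically optimal for finite systems, and Cecchin [6] obtained the rate $N^{-1/2}$ for finite-state models. Asymptotically optimal threshold rules are known for an SIS model [7] and for a forwarding problem with one control, whose finite version is also solved in [8]. Faster rates have been obtained in other settings. For diffusions, the rate is $1/N$ on an open dense set of initial conditions [9], provided the Hamiltonian is smooth and strictly convex; this fails for threshold controls. Gaps of order $1/N$, up to logarithms, are known for a class of discrete-time restless bandits [10]. For the model of [2], we know of no guarantee for single-threshold policies better than order $N^{-1/2}$.

We show that the worst-case order is $N^{-2/3}$, up to a logarithmic factor, when thresholds may be stopping times. The upper bound (Theorem 2) applies to the regular concave types defined in §II. It allows any topology, either patching mode, and convex costs for other types, and it requires neither a unique mean-field optimum nor a second-order condition. Schedules fixed in advance cannot achieve it, because they can lose order $N^{-1/2}$ (Theorem 4). When all costs are concave, however, such losses are exceptional: for almost every price vector, the schedule of [2] is within $O(1/N)$ of the best feedback policy (Theorem 3).

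Compared with [2], we additionally assume $C^2$ state costs and that every type has dispatchers with a useful target. We claim no finite-network structure for the convex types.

The proof weighs two effects on a time window of length $r$. A pause and restart on that scale wastes order $r^2$, while the information arriving in the window is worth only order $\sqrt{r/N}$. The two balance at $r=N^{-1/3}$, as in cube-root asymptotics in statistics [11]. We borrow from [5] the device of feeding a realized control path into the mean-field equations.

We set up the model (§II), quantify the cost of postponing patches (§III), and prove the main theorem (§IV). We then consider fixed thresholds (§V) and give the lower bounds (§VI).

## II. System Model and Objective Formulation

### A. Dynamics of non-replicative and replicative patching

There are $M$ types. Type $i$ has $N_i$ nodes, and $N=\min_iN_i$. The state $x=(\mathbf S,\mathbf I,\mathbf R)$ lists the susceptible, infective and recovered fractions of each type. We fix an initial state $x^0$ with $\nu:=\min_iR_i^0>0$ and consider sizes for which $N_iS_i^0$ and $N_iI_i^0$ are integers. States lie in the compact convex set
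$$\mathcal X=\{x\ge0:\ S_i+I_i+R_i=1,\ R_i\ge R_i^0\text{ for all }i\}.$$
We write $\mathcal X_N$ for its points with integer node counts.

The fraction of dispatchers in type $i$ is $D_i=R_i^0$ for non-replicative patching and $D_i=R_i$ for replicative patching. They transmit at rate $u_i\in[0,1]$. Given contact rates $\beta_{kj},\bar\beta_{kj}\ge0$ and healing efficacies $\pi_{kj}\in[0,1]$, put
$$a_j=\sum_k\beta_{kj}I_k,\qquad b_j=\sum_k\bar\beta_{kj}D_ku_k,\qquad g_j=\sum_k\pi_{kj}\bar\beta_{kj}D_ku_k\le b_j.$$
In the **finite network**, each susceptible of type $j$ is infected at rate $a_j$ and immunized at rate $b_j$. Each infective is healed at rate $g_j$. The **mean-field model** of [2] is
$$\dot S_j=-(a_j+b_j)S_j,\qquad \dot I_j=a_jS_j-g_jI_j,\qquad \dot R_j=b_jS_j+g_jI_j,\tag{1}$$
which we abbreviate as $\dot x=\Phi(x,u)$. We assume:

**(A1)** Every type is initially infected, or is reached from an initially infected type by steps $k\to j$ with $\beta_{kj}>0$ and $S_j^0>0$.

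**(A2)** Every type $i$ has a useful target. That is, some $j$ has $\bar\beta_{ij}>0$ and either $\pi_{ij}>0$ or $S_j^0\sum_k\beta_{kj}>0$.

### B. The optimality objective

Cost accrues over $[0,T]$ at the rate
$$\xi(x,u)=f(\mathbf I)-L(\mathbf R)+\sum_iD_ih_i(u_i).$$

**(A3)** The functions $f$ and $L$ are $C^2$ on $[0,1]^M$, with $\partial_jf>0$ and $\partial_jL\ge0$. Each $h_i$ is non-decreasing, with $h_i(0)=0$ and *price* $K_i:=h_i(1)>0$. Each $h_i$ is either concave, in which case $i$ is a *concave type*, or convex and Lipschitz.

Assumptions (A1)–(A3) and $\nu>0$ are in force throughout.

A *control* is a measurable map $u:[0,T]\to[0,1]^M$. Let $J_s(x,u)$ be the integral of $\xi$ over $[s,T]$ along (1), started from $x$ at time $s$. Set $J(u)=J_0(x^0,u)$ and $V=\inf J$, and write $x^u$ for the trajectory from $x^0$.

A *policy* selects $u(t)$ from the history of the finite network and private randomness. Its expected cost is $J_N(u)$, and $V_N$ is the infimum over all policies. A policy is *single-threshold for type $i$* if $u_i=\mathbf 1_{[0,\sigma_i)}$ for a stopping time $\sigma_i$.

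**Problem Statement:** Determine how far the cost of the best single-threshold policy can exceed $V_N$.

The immediate effect of type $i$ on the infection is measured by
$$e_i(x)=\sum_j\bar\beta_{ij}\bigl[\pi_{ij}I_j+(1-\pi_{ij})a_jS_j\bigr].$$

**Definition 1.** A concave type $i$ is *regular* if $e_i(x^0)>0$, or if no minimizer of $J$ has $u_i=0$ almost everywhere.

By (A2), every concave type is regular when all types are initially infected.

### C. Key observations

We use $|\cdot|$ for the $\ell^1$ norm of a vector, and $\|\cdot\|$ and $\|\cdot\|_1$ for the supremum and integral norms in time. Positive constants $c,C$ may change from line to line. They depend on the model data, but not on the sizes $N_i$, the controls or the times involved.

Let $\mathcal A^u$ be the generator of the network. The Bellman equation
$$-\partial_tW(t,x)=\min_u\{\xi(x,u)+\mathcal A^uW(t,x)\},\qquad W(T,\cdot)=0,$$
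is a Lipschitz differential equation indexed by the finite set $\mathcal X_N$. By Dynkin's formula, the network state $X$ makes
$$Y_t=W(t,X_t)+\int_0^t\xi(X,u)\,d\tau\tag{2}$$
a submartingale under every policy, and a martingale under a measurable selection of minimizers. Hence $V_N=W(0,x^0)$, and $Y$ is a martingale under every optimal policy. The minimization separates over the $u_i$, so we may fix an optimal Markov policy whose concave coordinates lie in $\{0,1\}$. We call it the *reference policy*.

**In all proofs we replace each concave $h_i(u_i)$ by its chord $K_iu_i$.** This can only lower costs, and it changes nothing when the concave coordinates lie in $\{0,1\}$. In particular, $W$ is unchanged. Theorem 1(i), proved for the chords, will show that $V$ and the minimizers of $J$ are unchanged too. The policies in our upper bounds have concave coordinates in $\{0,1\}$, so all the theorems transfer to the original costs.

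Under any policy,
$$X_t=x^0+\int_0^t\Phi(X,u)\,d\tau+\zeta_t,$$
where $\zeta$ is a martingale. Its jumps are at most $C/N$, and its predictable quadratic variation grows at rate at most $C/N$. Doob's inequality gives
$$\mathbb E\sup_{s\le\tau\le t}|\zeta_\tau-\zeta_s|^2\le C(t-s)/N.\tag{3}$$

The next two lemmas are technical and are proved in the Appendix.

**Lemma 1.** *Let $x,\tilde x$ solve (1) on $[s,T]$ with controls $u,\tilde u$, and put $d=|x_s-\tilde x_s|+\|u-\tilde u\|_1$. Let $z$ be a path in $\mathcal X$ with $z_t=x_s+\int_s^t\Phi(z,u)+\zeta_t$, where $\zeta$ is bounded and measurable. Put $\mathcal E=\int_s^T[\xi(z,u)-\xi(x,u)]$, and define $\tilde z,\tilde\zeta,\tilde{\mathcal E}$ likewise. Then the following hold, parts (a) and (b) also on subintervals.*

*(a) $\|x-\tilde x\|+|J_s(x_s,u)-J_s(\tilde x_s,\tilde u)|\le Cd$, and $\|z-x\|+|\mathcal E|\le C\|\zeta\|$.*

*(b) $|\mathcal E-\tilde{\mathcal E}|\le C(\|\zeta-\tilde\zeta\|+d\|\zeta\|)$.*

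*(c) For each control $u$ on $[0,T]$ and each concave type $i$, there is a function $\psi_i^u$, bounded by $C$ and $C$-Lipschitz, with $\psi_i^u(T)\ge\nu K_i$. Whenever $\tilde u$ differs from $u$ only in concave coordinates,*
$$\Bigl|J(\tilde u)-J(u)-\sum_i\int_0^T\psi_i^u(\tilde u_i-u_i)\Bigr|\le C\|\tilde u-u\|_1^2.$$

The second lemma lets a controller follow the advice of a simulated network, of which it may see an initial portion in advance.

**Lemma 2.** *Let $(X,u)$ be generated on $[s,T]$ by the reference policy from $x\in\mathcal X_N$, and let $0\le r\le T-s$. Let $\tilde u$ be a random control whose restriction to $[s,\tau]$ is determined by $X|_{[s,\tau]}$, for every $\tau\ge s+r$. Then a network started from $\tilde x\in\mathcal X_N$ has a policy that simulates $X$ and applies $\tilde u$. With $\bar d=|x-\tilde x|+r+\mathbb E\|u-\tilde u\|_1$, its expected cost $\mathcal C$ satisfies $\mathcal C-W(s,x)\le C\bar d$ and*
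$$\mathcal C-W(s,x)\le\mathbb E\bigl[J_s(\tilde x,\tilde u)-J_s(x,u)\bigr]+C\sqrt{\bar d/N}.\tag{4}$$

Taking $r=0$ and $\tilde u=u$ in the first bound shows that $W(s,\cdot)$ is $C$-Lipschitz.

## III. Optimal Patching in the Mean-Field Regime

### A. The gain from advancing patches

That earlier patches are better is expressed in [2] by a decreasing switching function, and in [3] by a comparison theorem. We need a quantitative form that applies to controls that are not optimal. Put
$$\omega_i(t)=(T-t)\bigl(e_i(x^0)+t^{M-1}\bigr).$$

**Lemma 3.** *Fix a concave type $i$ and times $0\le s\le s'\le t'\le t\le T$. For a control $u$, let*
$$m=\min\Bigl\{\int_s^{s'}(1-u_i),\ \int_{t'}^tu_i\Bigr\}.$$
*There is a control $\hat u$, equal to $u$ before $s$, with*
$$J(\hat u)\le J(u)-c\,m\int_{s'}^{t'}\omega_i,\qquad \|\hat u-u\|_1\le Cm.$$
*For each $\tau\ge t$, the restriction $\hat u|_{[0,\tau]}$ is a measurable function of $u|_{[0,\tau]}$.*

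The proof is given in §III-C.

### B. Structure of optimal and near-optimal patching

Define the total transmission time and the distance from a threshold by
$$\theta_i(u)=\int_0^Tu_i,\qquad d_i(u)=\|u_i-\mathbf 1_{[0,\theta_i(u))}\|_1.$$
With $\theta=\theta_i(u)$, we have
$$\tfrac12d_i(u)=\int_0^\theta(1-u_i)=\int_\theta^Tu_i.\tag{5}$$

**Theorem 1.** *Under the assumptions of §II, in either patching mode:*

*(i) $J$ has a minimizer. Every minimizer has $d_i(u)=0$ and $\theta_i(u)<T$ for each concave type $i$.*

*(ii) If $i$ is regular, then $d_i(u)^2\le C(J(u)-V)$ for every control $u$.*

Part (i) is the concave case of [2], here for measurable controls and without an existence hypothesis. Part (ii) adds that the structure is stable.

*Proof.* Any sequence of controls has a weak-* convergent subsequence. Since $\Phi$ is affine in $u$, the trajectories converge uniformly along it to the trajectory of the limit. Since $\xi$ is convex in $u$, $J$ is lower semicontinuous along it. Thus a minimizer exists, and every weak-* limit of a minimizing sequence is one.

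Write $\theta=\theta_i(u)$ and $d=d_i(u)$. Apply Lemma 3 with the times $0,\ \theta-d/4,\ \theta+d/4,\ T$. By (5), $m\ge d/4$, so
$$J(u)-V\ge c\,d\int_{\theta-d/4}^{\theta+d/4}\omega_i.\tag{6}$$
As $\omega_i>0$ on $(0,T)$, every minimizer has $d=0$.

By Lemma 1(c), there is $\tau_0>0$ such that $\psi_i^v\ge\nu K_i/2$ on $[T-\tau_0,T]$ for every control $v$. Scale $u_i$ continuously down to zero on that interval and integrate the derivative of $J$. This gives
$$J(u)-V\ge\tfrac12\nu K_i\int_{T-\tau_0}^Tu_i.$$
Hence $\theta\le T-\tau_0/2$ whenever $J(u)-V$ is small, which completes (i).

Now let $i$ be regular. If $e_i(x^0)=0$, the compactness above shows that $\theta\ge c$ whenever $J(u)-V$ is small. In either case, there is $\epsilon_0>0$ such that $J(u)\le V+\epsilon_0$ implies $\omega_i(\theta)\ge c$. Since $\omega_i$ is non-negative and uniformly continuous,
$$\int_{s'}^{t'}\omega_i\ge c(t'-s')\quad\text{if }J(u)\le V+\epsilon_0\text{ and }0\le s'\le\theta_i(u)\le t'\le T.\tag{7}$$
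Together, (6) and (7) prove (ii) when $J(u)\le V+\epsilon_0$. Otherwise (ii) follows from $d\le T$. ∎

### C. Proof of Lemma 3

Assume $m>0$, and let $v_k=D_k(x^u)u_k$ be the transmission flows. Define $\Delta$ by $\Delta(0)=0$ and
$$\dot\Delta=\nu m\left[\frac{(1-u_i)\mathbf 1_{[s,s']}}{\int_s^{s'}(1-u_i)}-\frac{u_i\mathbf 1_{[t',t]}}{\int_{t'}^tu_i}\right].$$
Then $\Delta\ge0$, $\Delta=\nu m$ on $[s',t']$, and $\Delta=0$ outside $[s,t]$.

For $\lambda\in[0,1]$, obtain $v^{(\lambda)}$ from $v$ by adding $\lambda\dot\Delta$ to coordinate $i$. Because $D_i\ge\nu$, we have $0\le v_k^{(\lambda)}\le D_k(x^u)$ for all $k$. Let $x^{(\lambda)}$ solve (1) with each $D_ku_k$ replaced by $v_k^{(\lambda)}$.

Evaluate all quantities along $x^{(\lambda)}$, and let primes denote $\partial/\partial\lambda$. A change of variables of the kind introduced by Goh [12] removes $\dot\Delta$ from the variational equations. Set
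$$P_j=S_j'+\bar\beta_{ij}\Delta S_j,\qquad Q_j=R_j'-\bar\beta_{ij}\Delta(S_j+\pi_{ij}I_j).$$
Conservation of nodes and differentiation of (1) give
$$\begin{aligned}
-I_j'&=P_j+Q_j+\bar\beta_{ij}\pi_{ij}\Delta I_j,\\
\dot P_j&=-(a_j+b_j)P_j+S_j\sum_k\beta_{kj}(-I_k'),\\
\dot Q_j&=-g_jQ_j+(b_j-g_j)P_j+\bar\beta_{ij}(1-\pi_{ij})\Delta\,a_jS_j.
\end{aligned}$$
This linear system for $(P,Q)$ starts at zero and has non-negative off-diagonal coefficients and forcing. Therefore $P,Q\ge0$, so $R_j'\ge0$ and $I_j'\le0$. Moreover,
$$Q_j(\tau)\ge c\int_0^\tau\bar\beta_{ij}(1-\pi_{ij})\Delta\,a_jS_j.$$
Using (A3) and exchanging the order of integration, we obtain
$$-\frac{d}{d\lambda}\int_0^T(f-L)\,d\tau\ge c\int_0^T\Delta(\tau)(T-\tau)\,e_i(x^{(\lambda)}_\tau)\,d\tau.$$

All rates are bounded, so $S_j(\tau)\ge cS_j^0$ and $I_j(\tau)\ge cI_j^0+c\int_0^\tau a_jS_j$. Induction along the chains in (A1) gives $I_j(\tau)\ge c\tau^{M-1}$. By (A2), $(T-\tau)e_i(x_\tau^{(\lambda)})\ge c\,\omega_i(\tau)$. Thus passing from $\lambda=0$ to $\lambda=1$ lowers $\int(f-L)$ by at least $cm\int_{s'}^{t'}\omega_i$.

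Set $\hat u_k=v_k^{(1)}/D_k(x^{(1)})$. Since $D_k(x^{(1)})\ge D_k(x^u)$, this is a control, and its trajectory is $x^{(1)}$. The patching cost of a concave type is $K_k\int v_k$, which is unchanged. For any other type, the flow is unchanged and $Dh_k(v_k/D)$ is non-increasing in $D$, by convexity and $h_k(0)=0$. This proves the cost inequality.

Finally, $\|\dot\Delta\|_1=2\nu m$. Gronwall's inequality gives $\|x^{(1)}-x^u\|\le Cm$, and hence $\|\hat u-u\|_1\le Cm$. The remaining assertions are immediate from the construction. ∎

## IV. Optimal Patching in the Finite Network

### A. The value of hindsight

Put
$$w=\Bigl(\frac{\log N}{N}\Bigr)^{1/3},\qquad \eta(r)=\sqrt{\frac{r\log N}{N}}=w^{3/2}r^{1/2}.$$
Then $\eta(w)=w^2$. We take $N$ large throughout this section.

Fix a constant $C_*\ge M$ that is at least the constant $C$ of Lemma 3. A *revision of $[s,t]$* is a measurable map $\Gamma$ on controls such that:

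- $\Gamma u=u$ before $s$;
- $\|\Gamma u-u\|_1\le C_*(t-s)$;
- for every $\tau\ge t$, $(\Gamma u)|_{[0,\tau]}$ is determined by $u|_{[0,\tau]}$.

A revision may thus rewrite the window $[s,t]$ after seeing all of it. The map of Lemma 3 is an example.

Given a realized path $(X,u)$ and a time $t$, let $u^{[t]}$ be the random control that equals $u$ before $t$ and is afterwards generated by the reference policy in a fresh network started from $(t,X_t)$. Let $\mathbb E_t$ denote expectation over that fresh network only.

**Lemma 4.** *Under any optimal policy there is an event $\Omega$, of probability at least $1-1/N$, on which*
$$\mathbb E_t\bigl[J(\Gamma u^{[t]})-J(u^{[t]})\bigr]\ge-C\eta(t-s)$$
*for all windows $[s,t]\subset[0,T]$ with $t-s\ge w$ and all their revisions $\Gamma$.*

The bound involves only the noise within the window, although the noise accumulated over $[0,T]$ may be much larger. We prove the lemma in §IV-C.

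### B. Structure of optimal feedback patching

**Theorem 2.** *Under the assumptions of §II, in either patching mode, the following hold for all sufficiently large $N$.*

*(i) Under every optimal policy, with probability at least $1-1/N$, all regular types satisfy*
$$d_i(u)\le C(\log N/N)^{1/3}.$$

*(ii) There is a policy $\tilde u$, single-threshold for all regular types at once, with*
$$J_N(\tilde u)\le V_N+C(\log N/N)^{2/3}.$$

The threshold $\theta_i(u)$ in (i) is known only after the fact. In (ii) we detect it with a delay of order $w$. This costs only order $w^2$, because the expected marginal net cost of patching near the threshold is of order $w$.

*Proof of (i).* Work on $\Omega$. The constant map onto a minimizer of $J$ is a revision of $[0,T]$. Hence $J(u)\le V+C\eta(T)\le V+\epsilon_0$, and (7) applies.

Fix a regular type $i$ and write $\theta=\theta_i(u)$. Take $s\le s'\le\theta\le t'\le t$ with $t-s\ge w$. The number $m$ in Lemma 3 is the same for $u^{[t]}$ as for $u$. Lemmas 3 and 4 and inequality (7) therefore give
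$$(t'-s')\min\Bigl\{\int_s^{s'}(1-u_i),\ \int_{t'}^tu_i\Bigr\}\le C\eta(t-s).\tag{8}$$

For integers $k\ge0$, define
$$\delta_k=\int_{\theta-2^{k+1}w}^{\theta-2^kw}(1-u_i),\qquad \ell_k=\int_{\theta+2^kw}^{\theta+2^{k+1}w}u_i,$$
with both ranges intersected with $[0,T]$. If $\delta_k$ and $\ell_l$ are positive, apply (8) to their ranges. Here $t'-s'=(2^k+2^l)w$ and $t-s\le2(t'-s')$. Thus, for some $C_1$ and all $k,l$,
$$\min\{\delta_k,\ell_l\}\le C_1w\,2^{-\max(k,l)/2}.$$

If $\delta_k>C_1w2^{-k/2}$ for some $k$, this forces $\ell_l\le C_1w2^{-l/2}$ for every $l$. Consequently, at least one of $\sum_k\delta_k$ and $\sum_l\ell_l$ is at most $Cw$. By (5), $d_i(u)/2$ is at most $w$ plus either sum. Hence $d_i(u)\le C_0w$ for a constant $C_0\ge1$.

*Proof of (ii).* Let $(X,u)$ be generated by the reference policy, with natural filtration $(\mathcal F_t)$. Divide $[0,T]$ into equal blocks $B_k=[t_{k-1},t_k)$ of length $r\in[3C_0w,6C_0w]$. For a regular type $i$, call a block *busy* if $\int_{B_k}u_i\ge r/2$, and *quiet* otherwise. Let $k_i$ be the index of the first quiet block, with $k_i=\infty$ if there is none. Define
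$$\sigma_i=\begin{cases}\int_{B_1}u_i,&k_i=1,\\ t_{k_i},&1<k_i<\infty,\\ T,&k_i=\infty.\end{cases}$$
Set $\tilde u_i=\mathbf 1_{[0,\sigma_i)}$ for regular types and $\tilde u_i=u_i$ for the rest.

For $\tau\ge r$, the restriction $\tilde u|_{[0,\tau]}$ is determined by $X|_{[0,\tau]}$. Lemma 2 therefore implements $\tilde u$ as a policy in which the $\sigma_i$ are stopping times. It remains to bound the right side of (4).

*Step 1: distance between the controls.* On $\Omega$ we have $d_i(u)\le r/3$. Blocks contained in $[0,\theta_i(u)]$ are then busy, and blocks contained in $[\theta_i(u),T]$ are quiet. So every block after $B_{k_i}$ is quiet, and $|\sigma_i-\theta_i(u)|\le2r$. It follows that
$$\|\tilde u-u\|_1\le Cw\quad\text{on }\Omega.\tag{9}$$

*Step 2: marginal costs.* By the Markov property,
$$\bar\psi_{ik}:=\mathbb E[\psi_i^u(t_k)\mid\mathcal F_{t_k}]=\mathbb E_{t_k}\bigl[\psi_i^{u^{[t_k]}}(t_k)\bigr].$$
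Suppose that $B\in\{B_{k-1},B_k\}$ is busy. Setting $u_i=0$ on $B$ is a revision of a window of length $r$ or $2r$ ending at $t_k$. On $\Omega$, Lemmas 4 and 1(c) give
$$-C\eta(2r)\le-\bar\psi_{ik}\int_Bu_i+Cr^2,$$
and so $\bar\psi_{ik}\le Cw$. If $B_k$ is quiet, setting $u_i=1$ on it gives $\bar\psi_{ik}\ge-Cw$ in the same way.

*Step 3: cost comparison.* The quantity $m_{ik}=\int_{B_k}(\tilde u_i-u_i)$ is $\mathcal F_{t_k}$-measurable. On $\Omega$ there are three cases.

- If $k=k_i=1$, then $m_{ik}=0$.
- If $k\le k_i$ and $k_i>1$, then $m_{ik}\ge0$, and $B_k$ or $B_{k-1}$ is busy.
- If $k>k_i$, then $m_{ik}\le0$, and $B_k$ is quiet.

In every case, Step 2 gives $\bar\psi_{ik}m_{ik}\le Cw|m_{ik}|$. Apply Lemma 1(c), replace $\psi_i^u$ on $B_k$ by its value at $t_k$, and condition each term on $\mathcal F_{t_k}$. This yields
$$\mathbb E[J(\tilde u)-J(u)]\le\mathbb E\sum_{i,k}\bar\psi_{ik}m_{ik}+C\,\mathbb E\bigl[r\|\tilde u-u\|_1+\|\tilde u-u\|_1^2\bigr].$$
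By (9), the event $\Omega$ contributes at most $Cw^2$ to the right side. Its complement contributes at most $C/N$, since $\sum_{i,k}|m_{ik}|\le MT$.

Finally, $\bar d\le Cw$ in Lemma 2. Thus (4) gives $J_N(\tilde u)-V_N\le Cw^2+C\sqrt{w/N}\le Cw^2$. ∎

This construction uses the reference policy. It bounds the price of the threshold structure, but does not by itself avoid solving the Bellman equation.

### C. Proof of Lemma 4

Since $W(t,\cdot)$ is Lipschitz, the martingale $Y$ in (2) has the same bounds on jumps and predictable variation as $\zeta$. We use Bernstein's inequality [13, Lemma 2.1]: a martingale $H$ starting at zero, with jumps at most $\kappa$ in size and predictable variation at most $\gamma$, satisfies
$$\mathbb P(\|H\|\ge z)\le2\exp\Bigl(-\frac{z^2}{2(\gamma+\kappa z)}\Bigr).$$

Apply it to the increments of $Y$ and of each coordinate of $\zeta$ on an interval of length $\rho\ge w$, with $z=A\eta(\rho)$. For fixed $A$ and large $N$ we have $z\le\rho$, so the failure probability is at most $2N^{-cA^2}$.

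Freeze the martingales after $T$, and take a union bound over the $O(w^{-2})$ intervals with endpoints in $w\mathbb Z\cap[0,T+w]$. Every window of length at least $w$ lies in such an interval of at most three times its length. For $A$ large, we obtain an event $\Omega$ of probability at least $1-1/N$. On it, $Y$ and $\zeta$ oscillate by at most $C\eta(t-s)$ on every window with $t-s\ge w$.

Fix an outcome in $\Omega$, a window and a revision, and write $\eta=\eta(t-s)$. Note that $1/N\le\eta\le t-s$. The restriction $v$ of $\Gamma u^{[t]}$ to $[s,t]$ does not depend on the fresh network. Run (1) over $[s,t]$ from $X_s$, under $u$ and under $v$. Call the endpoints $y_u,y_v$ and the accumulated costs $\mathcal I_u,\mathcal I_v$.

The oscillation bounds and Lemma 1(a) give
$$|y_u-X_t|\le C\eta,\qquad W(s,X_s)\ge\mathcal I_u+W(t,X_t)-C\eta.\tag{10}$$

Choose $y\in\mathcal X_N$ within $C/N$ of $y_v$. Apply the now fixed control $v$ to a new network started from $(s,X_s)$. The submartingale property, (3), Lemma 1(a) and the Lipschitz bound on $W$ give
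$$W(s,X_s)\le\mathcal I_v+W(t,y)+C\eta.\tag{11}$$
This is a deterministic inequality valid for every $v$, so it is legitimate to choose $v$ with hindsight.

We have $|y-X_t|\le C(t-s)$. Lemma 2, applied from time $t$ with $r=0$, yields
$$W(t,y)-W(t,X_t)\le\mathbb E_t\bigl[J_t(y,\Gamma u^{[t]})-J_t(X_t,u^{[t]})\bigr]+C\eta.$$
On the right, we may replace $y$ by $y_v$ and $X_t$ by $y_u$ at a cost of $C\eta$. Combining the result with (10) and (11) gives
$$\mathbb E_t\bigl[J_s(X_s,\Gamma u^{[t]})-J_s(X_s,u^{[t]})\bigr]\ge-C\eta.$$

It remains to move the starting point from $X_s$ to $x_s^u$. On $\Omega$, these differ by at most $C\eta(T)$. Apply Lemma 1(b) with both perturbations equal to the constant $X_s-x_s^u$. The bracket changes by at most $C(t-s)\eta(T)\le C\eta$. Since both controls equal $u$ before $s$, the new bracket is $J(\Gamma u^{[t]})-J(u^{[t]})$. ∎

## V. Thresholds Fixed in Advance

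An operator who cannot observe the infection may prefer the schedule of [2]. For typical prices this loses very little, and no regularity assumption is needed.

**Theorem 3.** *Under the assumptions of §II, suppose all types are concave, and fix all data except the $h_i$. For Lebesgue-almost every price vector $K\in(0,\infty)^M$, in either patching mode, $J$ has a unique minimizer $u^*$ up to null sets, and every policy $u$ satisfies*
$$J_N(u)\ge J_N(u^*)+c\,\mathbb E\|u-u^*\|_1^2-C/N.$$
*In particular, $J_N(u^*)\le V_N+C/N$. The constants depend on $K$.*

*Proof.* Let $E_i(u)=\int_0^TD_i(x^u)u_i$. Prices enter $J$ only through $K\cdot E(u)$, so $V$ is concave in $K$. By Alexandrov's theorem [14], a finite concave function has a second-order Taylor expansion at almost every point. Fix such a point $K$, and let $E^*=\nabla V(K)$.

Take a control $u$ and put $\epsilon=J(u)-V(K)$. For small $z\in\mathbb R^M$,
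$$V(K)+z\cdot E^*-C|z|^2\le V(K+z)\le J(u)+z\cdot E(u).$$
Choose $z$ to be a small fixed multiple of the bounded vector $E^*-E(u)$. This gives $|E(u)-E^*|\le C\sqrt\epsilon$. In particular, all minimizers have $E=E^*$. Fix one, $u^*$, with thresholds $\theta^*$.

If $E_i^*>0$, then $i$ is regular, and Theorem 1 gives $d_i(u)\le C\sqrt\epsilon$. If $E_i^*=0$, the same bound follows from $d_i(u)\le2E_i(u)/\nu$. Thus the threshold control $\bar u$ with thresholds $\theta=\theta(u)$ satisfies
$$\|u-\bar u\|_1+|E(\bar u)-E^*|\le C\sqrt\epsilon.$$

Relabel the types so that $\min(\theta_i,\theta_i^*)$ is non-decreasing in $i$. Before time $\min(\theta_i,\theta_i^*)$, the controls $\bar u$ and $u^*$ differ only in coordinates $k<i$. Hence
$$|E_i(\bar u)-E_i^*|\ge\nu|\theta_i-\theta_i^*|-C\sum_{k<i}|\theta_k-\theta_k^*|.$$
Induction on $i$ gives $|\theta-\theta^*|\le C\sqrt\epsilon$. We conclude that
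$$J(u)-V\ge c\|u-u^*\|_1^2,\tag{12}$$
which also proves uniqueness.

Now let $u$ be a policy. Put $d=\|u-u^*\|_1$ and $Z=X-x^u$. Then
$$Z_t=\int_0^tAZ+\zeta_t,\qquad A=\int_0^1\Phi_x(x^u+\lambda Z,u)\,d\lambda.$$
Let $Z^*$ solve the same equation with the deterministic matrix $A^*=\Phi_x(x^{u^*},u^*)$. Then $\mathbb EZ_t^*=0$.

Lemma 1(a) gives $\|Z\|\le C\|\zeta\|$ and $\|A-A^*\|_1\le C(d+\|\zeta\|)$. By Gronwall's inequality, $\|Z-Z^*\|\le C(d+\|\zeta\|)\|\zeta\|$. Expanding $\xi$ in the same way gives
$$\Bigl|\int_0^T\xi(X,u)-J(u)-\int_0^T\xi_x(x^{u^*},u^*)Z^*\Bigr|\le C(d+\|\zeta\|)\|\zeta\|.$$
Take expectations and use (3), (12) and Young's inequality. This gives $J_N(u)\ge V+c\,\mathbb Ed^2-C/N$. For $u=u^*$, the same estimate gives $J_N(u^*)\le V+C/N$. ∎

## VI. Worst-Case Examples

**Theorem 4.** *There are fixed non-replicative instances satisfying the assumptions of §II, with linear patching costs, all types regular, no susceptibles and $N_i=N$, for which the following hold for all large even $N$.*

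*(i) In an instance with $M=1$, every deterministic control costs at least $V_N+cN^{-1/2}$.*

*(ii) In an instance with $M=2$, every policy that is single-threshold for both types costs at least $V_N+cN^{-2/3}$.*

In both instances, a short and a long campaign tie in the mean-field model, and the fluctuations decide between them. In (ii), type 1 is useful only alongside the short campaign, so it pays to start type 1 after the decision. Exact optimality of single thresholds therefore fails in finite networks.

### A. Common construction

Take $T=3$, $L=0$, $S_i^0=0$, $I_i^0=R_i^0=1/2$, $\pi_{ij}=1$ and $h_i(u)=6u$. Let $\bar\beta_{ii}=2$ and $\bar\beta_{ij}=0$ for $i\ne j$. Each infective of type $i$ is then healed at rate $u_i$, and $e_i(x^0)>0$.

Put $U_i(t)=\int_0^tu_i$ and $Z_i=2e^{U_i}I_i-1$. Under any policy, $Z_i$ is a martingale starting at zero. It is constant while $u_i=0$, and its predictable variation grows at rate at most $2e^{2U_i}/N$.

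We specify $f$ through $F(y)=f(e^{-y_1}/2,\dots,e^{-y_M}/2)$, and write $G=-\nabla F$. Taylor's formula gives, uniformly over policies,
$$J_N(u)=\mathbb EJ(u)+\mathbb E\int_0^3G(U)\cdot Z\,dt+O(1/N).\tag{13}$$

Let $j$ be smooth on $[0,3]$, with $j(0)=0$, with $j'(y)\le y$ everywhere, and with $j'(y)=y$ near $3$. Define
$$q(y)=\frac{y-j'(y)}{3-y}\ge0,\qquad F_j(y)=-y-\int_0^yq.$$
Direct integration gives
$$\int_0^3F_j(t\wedge\theta)\,dt+3\theta=j(\theta).$$
Thus $j$ is the mean-field cost of the threshold $\theta$ for one type with $F=F_j$.

Each $F$ below has the form $\sum_iF_i(y_i)+\Psi(y)$ on $[0,3]^M$, where $F_i'\le-1$, and $|\partial_i\Psi|\le1/2$ on $[-1,4]^M$. Such a function extends to an $f$ satisfying (A3), as follows. Inside $\Psi$, replace $y_i$ by $\kappa(y_i)$, where $\kappa:\mathbb R\to[-1,4]$ is smooth, is the identity on $[0,3]$, is constant on $[4,\infty)$, and has $0\le\kappa'\le1$. Extend $F_i$ smoothly with $F_i'\le-1$ up to $4$, with $F_i'<0$ beyond, and with $F_i'(y)=-e^{-y}$ for large $y$.

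### B. Proof of Theorem 4(i)

Take $F=F_j$, where $j$ attains its minimum at both $1$ and $2$. By Theorem 1, $V=j(1)=j(2)$. For a deterministic control, the middle term of (13) vanishes, so its cost is at least $V-C/N$.

Now patch until time $1$. Stop if $Z(1)>0$, and otherwise continue until time $2$. Subtracting the mean-zero quantity $\int G(t\wedge2)Z\,dt$ in (13) shows that this policy costs
$$V-\Lambda\,\mathbb EZ(1)^++O(1/N),\qquad \Lambda=\int_1^3[G(t\wedge2)-G(1)]\,dt.$$
Since $(3-y)G(y)=3-j'(y)$ equals $3$ at both minima, $\Lambda=\int_1^2G>0$. The number of infectives at time $1$ is binomial, so the central limit theorem gives $\mathbb EZ(1)^+\ge cN^{-1/2}$. ∎

### C. Proof of Theorem 4(ii)

*The instance.* Let $\alpha=10^9$. Choose a smooth even function $\chi\ge0$, supported in $[-1/2,1/2]$, with $|\chi'|\le1/4$ and $\chi(z)=\alpha z^2$ for $|z|\le z_0$. A cutoff of $\alpha z^2$ at a small enough scale $z_0$ has these properties. Put $\mu=\int_0^{1/2}\chi\le1/8$.

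Choose $j$ as in §VI-A so that $j(y)=y^2/2$ on $[0,1]$, $j(2)=-\mu$, and $j(y)\ge-\mu+c(y-2)^2$ on $[1,3]$. This is possible because $j'$ is constrained only from above. Set
$$F(y)=-y_1+F_j(y_2)+\tfrac1{16}y_1y_2+\chi(y_1-y_2).$$

Thresholds $\sigma=(\sigma_1,\sigma_2)$ have mean-field cost
$$J(\sigma)=\tfrac12\sigma_1^2+j(\sigma_2)+\tfrac1{16}\int_0^3U_1U_2+\int_0^3\chi(U_1-U_2).$$
It vanishes at $(0,0)$ and at $(0,2)$. Let $A=\{\sigma_2\le1\}$ and $A'=\{\max_i\sigma_i\le z_0\}\subset A$. Put $\varrho=|\sigma|$ on $A$, and $\varrho=|\sigma-(0,2)|$ off $A$. Then
$$J(\sigma)\ge c\varrho^2+\tfrac1{24}\sigma_1\mathbf 1_{A^c}+\alpha(\sigma_1-\sigma_2)^2\mathbf 1_{A'}.\tag{14}$$
On $A$ this is immediate. Off $A$, the product term is at least $(\sigma_1\wedge1)/8\ge\sigma_1/24$. The deficit $\mu$ in $j$ is covered by the $\chi$ term if $\sigma_1\le1/2$, and by $\sigma_1^2/2$ otherwise.

*The fluctuation term.* Let $\bar U(t)=(0,t\wedge2)$ and $\Lambda=\int_0^3[G(\bar U)-G(0)]\,dt$. Its second coordinate is
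$$\Lambda_2=\int_0^2q+q(2)\ge2.$$
Consider any policy, event $A$ and random number $\varrho$ with two properties: on $A$, $\|U\|\le\varrho$ and patching ends by time $\varrho$; off $A$, $\|U-\bar U\|\le\varrho$. Subtracting the mean-zero quantity $\int G(\bar U)\cdot Z$ in (13) gives
$$J_N(u)=\mathbb EJ(u)-\mathbb E[\mathbf 1_A\,\Lambda\cdot Z(3)]+O\bigl(\mathbb E[\varrho\|Z\|]+1/N\bigr).\tag{15}$$

*A policy with a late start.* Let $\tau=(\Lambda_2/12)^{2/3}N^{-1/3}$, and use only type 2 until $\tau$. If $Z_2(\tau)>0$, stop type 2 and use type 1 on $[\tau,2\tau)$. Otherwise, continue with type 2 alone until time $2$.

On the first branch, $J\le2\tau^2+3\tau^2/16+2\alpha\tau^3\le3\tau^2$ for large $N$. On the second, $J=0$. The variable $Z_2(\tau)$ is a centered and rescaled binomial, with variance $2(e^\tau-1)/N$. Since $N\tau\to\infty$, the central limit theorem gives $\mathbb EZ_2(\tau)^+\ge\frac12\sqrt{\tau/N}$ for large $N$.

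Apply (15) with the event $\{Z_2(\tau)>0\}$ and $\varrho=2\tau$. Conditioning at time $\tau$, when $Z_1=0$, we find for large $N$ that
$$V_N\le3\tau^2-\tfrac12\Lambda_2\sqrt{\tau/N}+O(N^{-5/6})\le-0.1\,\Lambda_2^{4/3}N^{-2/3}.\tag{16}$$

*Single-threshold policies.* Let $\sigma_1,\sigma_2$ be stopping times, and define $A,A',\varrho$ as in (14). Optional stopping and $Z_1(3)=Z_1(\sigma_1)$ give
$$\mathbb E[\mathbf 1_A\Lambda\cdot Z(3)]=-\mathbb E[\mathbf 1_{A^c}\Lambda\cdot Z(\sigma_1)]+\Lambda_2\mathbb E\bigl[\mathbf 1_A(Z_2(3)-Z_2(\sigma_1))\bigr].$$
On $A\setminus A'$, the last difference is $O(\varrho\|Z\|)$, since $\varrho\ge z_0$. On $A'$, it equals $\hat Z((\sigma_2-\sigma_1)^+)$, where
$$\hat Z(s)=Z_2((\sigma_1+s)\wedge1)-Z_2(\sigma_1\wedge1).$$
This process is a martingale with $\mathbb E\hat Z(s)^2\le2e^2s/N\le15s/N$.

Insert (14) in (15), and absorb the terms $\varrho\|Z\|$ using $c\varrho^2$. This gives
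$$J_N(u)\ge-\mathbb E\sup_{s\le3}\Bigl(|\Lambda\cdot Z(s)|-\frac s{24}\Bigr)-\mathbb E\sup_{s\le3}\bigl(\Lambda_2|\hat Z(s)|-\alpha s^2\bigr)-\frac CN.\tag{17}$$

To bound these terms, let $H$ be a martingale with $\mathbb EH_s^2\le\gamma s$, and let $\varphi\ge0$ be strictly increasing. Split time at the points $s_k=2^ks_0$, $k\ge0$. Doob's inequality and $(a-b)^+\le a^2/(4b)$ give
$$\mathbb E\sup_{s\le3}(|H_s|-\varphi(s))\le2\sqrt{\gamma s_0}+\sum_{k:\,s_k<3}\frac{2\gamma s_k}{\varphi(s_k)}.$$
With $s_0=1/N$, the first expectation in (17) is $O(\log N/N)$. For the second, take $\gamma=15\Lambda_2^2/N$ and $s_0=(\gamma/\alpha^2)^{1/3}$. It is then at most
$$6\gamma^{2/3}\alpha^{-1/3}\le0.04\,\Lambda_2^{4/3}N^{-2/3}.$$
Thus every single-threshold policy costs at least $-0.05\,\Lambda_2^{4/3}N^{-2/3}$ for large $N$. Comparison with (16) completes the proof. ∎

## VII. Conclusion and Future Work

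Under the assumptions of §II, regular concave types can be held to a single online threshold in the finite network at a cost of $O((\log N/N)^{2/3})$, and the exponent is sharp. We do not know whether the logarithm is needed, or whether the lower bounds persist when the worm is still spreading. The correct rates for non-regular types, and for monotone policies under strictly convex costs, also remain open.

## References

[1] M. H. R. Khouzani, S. Sarkar and E. Altman, "Dispatch then stop: Optimal dissemination of security patches in mobile wireless networks," *IEEE Conference on Decision and Control*, 2010.

[2] S. Eshghi, M. H. R. Khouzani, S. Sarkar and S. S. Venkatesh, "Optimal patching in clustered malware epidemics," arXiv:1403.1639, 2014.

[3] M. J. Penn and C. A. Donnelly, "Optimality of maximal-effort vaccination," *Bulletin of Mathematical Biology*, vol. 85, 2023.

[4] L. M. Moschen and M. S. Aronna, "Bang-bang optimal control of vaccination in metapopulation epidemics with linear cost structures," arXiv:2503.15154, 2025.

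[5] N. Gast, B. Gaujal and J.-Y. Le Boudec, "Mean field for Markov decision processes: From discrete to continuous optimization," *IEEE Transactions on Automatic Control*, vol. 57, 2012.

[6] A. Cecchin, "Finite state N-agent and mean field control problems," *ESAIM: Control, Optimisation and Calculus of Variations*, vol. 27, 2021.

[7] Akhil P. T., E. Altman and R. Sundaresan, "A mean-field approach for controlling singularly perturbed multi-population SIS epidemics," arXiv:1902.05713, 2019.

[8] C. Singh, E. Altman, A. Kumar and R. Sundaresan, "Optimal forwarding in delay tolerant networks with multiple destinations," arXiv:1110.6127, 2011.

[9] P. Cardaliaguet, J. Jackson, N. Mimikos-Stamatopoulos and P. E. Souganidis, "Sharp convergence rates for mean field control in the region of strong regularity," arXiv:2312.11373, 2023.

[10] C. Yan, W. Wang and L. Ying, "Achieving $\tilde O(1/N)$ optimality gap in restless bandits through Gaussian approximation," arXiv:2410.15003, 2024.

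[11] J. Kim and D. Pollard, "Cube root asymptotics," *Annals of Statistics*, vol. 18, 1990.

[12] B. S. Goh, "The second variation for the singular Bolza problem," *SIAM Journal on Control*, vol. 4, 1966.

[13] S. van de Geer, "Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes," *Annals of Statistics*, vol. 23, 1995.

[14] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992, §6.4.

## Appendix: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The functions $\Phi,\xi,\Phi_x,\xi_x$ are Lipschitz on $\mathcal X\times[0,1]^M$. Part (a) follows from Gronwall's inequality.

For (b), put $Z=z-x$ and $A=\int_0^1\Phi_x(x+\lambda Z,u)\,d\lambda$, so that $Z_t=\int_s^tAZ+\zeta_t$. Define $\tilde Z,\tilde A$ likewise. We have
$$|A-\tilde A|\le C(d+|u-\tilde u|+|Z-\tilde Z|),\qquad |Z|\le C\min\{1,\|\zeta\|\}.$$
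Therefore
$$|AZ-\tilde A\tilde Z|\le C|Z-\tilde Z|+C(d+|u-\tilde u|)\|\zeta\|.$$
Gronwall's inequality gives $\|Z-\tilde Z\|\le C(\|\zeta-\tilde\zeta\|+d\|\zeta\|)$. The last display also holds when $A,\tilde A$ are formed from $\xi_x$ instead of $\Phi_x$. Integrating that version proves (b).

For (c), let $x=x^u$ and $\mathcal H(t,y,v)=\xi(y,v)+p_t\cdot\Phi(y,v)$, where $\dot p=-\mathcal H_x(t,x,u)$ and $p_T=0$. Define $\psi_i^u=\partial_{u_i}\mathcal H(t,x,u)$. For a concave type, this is a smooth function of $(x_t,p_t)$ alone. Both paths are bounded and Lipschitz, uniformly in $u$, and $\psi_i^u(T)=K_iD_i(x_T)\ge\nu K_i$.

With $\tilde x=x^{\tilde u}$, integration by parts gives
$$J(\tilde u)-J(u)=\int_0^T\bigl[\mathcal H(t,\tilde x,\tilde u)-\mathcal H(t,x,u)-\mathcal H_x(t,x,u)(\tilde x-x)\bigr]dt.$$
The integrand is $\sum_i\psi_i^u(\tilde u_i-u_i)+O(|\tilde x-x|^2+|\tilde x-x||\tilde u-u|)$. Part (a) bounds the remainder. ∎

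*Proof of Lemma 2.* Write $\tilde X$ for the real network. The controller first samples $X$ privately on $[s,s+r]$, which determines $\tilde u$ there.

After time $s+r$, it uses the standard coupling of jump processes. Consider one of the $3M$ transitions, with current rates $\lambda$ in $X$ and $\tilde\lambda$ in $\tilde X$. When it occurs in $\tilde X$, copy it to $X$ with probability $\min(1,\lambda/\tilde\lambda)$. Also generate it privately in $X$ at rate $(\lambda-\tilde\lambda)^+$. Then $X$ has its prescribed law, and the controller uses only past observations and private randomness.

Up to time $s+r$, we have $\mathbb E|X_t-\tilde X_t|\le|x-\tilde x|+Cr$. Afterwards, a transition of type $i$ occurs in exactly one network at rate
$$|\lambda-\tilde\lambda|\le CN_i(|X-\tilde X|+|u-\tilde u|),$$
and it changes $X-\tilde X$ by $2/N_i$ in norm. Gronwall's inequality gives $\sup_t\mathbb E|X_t-\tilde X_t|\le C\bar d$. Since $\xi$ is Lipschitz, the first assertion follows.

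Let $\zeta,\tilde\zeta$ be the martingale parts of the two networks, started at time $s$. On $[s,s+r]$, each has mean-square supremum at most $Cr/N$. After $s+r$, the increments of $\zeta-\tilde\zeta$ form a martingale that jumps only at unmatched transitions. Its expected quadratic variation is at most $C\bar d/N$. Hence $\mathbb E\|\zeta-\tilde\zeta\|\le C\sqrt{\bar d/N}$.

The random variable $d=|x-\tilde x|+\|u-\tilde u\|_1$ is bounded, so $\mathbb Ed^2\le C\bar d$. By Cauchy–Schwarz and (3), $\mathbb E[d\|\zeta\|]\le C\sqrt{\bar d/N}$. Applying Lemma 1(b) to each pair of paths and taking expectations proves (4). ∎
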